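# Beyond Budget Splitting: The Pure-Privacy Cost of Counts in Genome-Wide Association Studies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson and Shmatikov release the p-values of a genome-wide association study by adding Laplace noise to counts, and they add up the privacy costs. We determine how far this can be improved under pure differential privacy. Suppose a study has $n$ patients, and the count for the $j$th SNP must be within $\alpha_j$ with probability $0.9$, where $1\le\alpha_1\le\dots\le\alpha_k\le n/10$. For mechanisms that see only the single-SNP contingency tables, the optimal privacy parameter is $\Theta(\sum_j1/\alpha_j)$. For mechanisms that see the patient records, it is $\Theta(A)$ whenever $A\le1$, where

$$A=W+\sum_{j\le\lceil\log_2(nW)\rceil}\frac1{\alpha_j},\qquad W=\max_j\frac{j}{\alpha_j}.$$

The saving can be a factor of $\Theta(\log n)$, and no more.

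The upper bound comes from a new distance-score mechanism that applies to all linear statistics. For privacy parameters between $100/n$ and $1$, it approximates Gaussian noise in total variation at the least possible pure-privacy cost, up to an absolute constant. A variant answers adaptively chosen batches of queries. The results are information-theoretic, and the mechanisms are not efficient.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications

**General Terms:** Theory, Security

**Keywords:** Differential privacy, composition, distance scores, lower bounds

## 1. INTRODUCTION

A genome-wide association study (GWAS) tests many genetic variants, called SNPs, for association with a disease. Its aggregate results can identify participants [10]. Johnson and Shmatikov [12] proposed a set of differentially private queries for an analyst who does not know beforehand how many SNPs she will inspect. Each query consumes part of a privacy budget $\epsilon$.

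An analyst who knows that she will ask for $k$ counts can have error $O(k/\epsilon)$ on each. One who does not know $k$ would like error $O(j/\epsilon)$ on the $j$th count. Budget splitting then charges the harmonic sum $\Theta(\epsilon\log k)$, whereas the packing lower bound [5, 9] charges only $\Omega(\epsilon)$. The general theory of linear queries [2, 9, 17] is tight up to polylogarithmic factors and does not decide between these bounds.

The question is related to one raised at the end of [12]. The mechanisms there replace true distances between databases with bounds computed from tables of counts, and the authors suggest that better distances could improve accuracy. We ask how much any mechanism can gain by looking past the tables at the records.

**Our contributions.** All results concern pure differential privacy, with no limit on running time.

1. We characterize, up to a constant factor, the cost of approximating Gaussian noise for any linear statistic, for $100/n\le\epsilon\le1$ (Theorems 1, 4 and 8). It is determined by a covering condition and by the Gaussian width of sets of about $\epsilon n$ records.
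2. We find the optimal cost of per-SNP tolerances, in the range given in the abstract and with no restriction on the form of the noise (Theorem 5). Neither the sum nor the packing bound is correct in general. Budget splitting is optimal among mechanisms that see only single-SNP tables (Theorem 6), but it can be beaten by a factor of $\Theta(\log n)$.
3. We support exploration with error $O(j\log\log n/\epsilon)$ on the $j$th query, provided that queries after the first $\lceil\ln^3n\rceil$ come in batches of at least that size. For $n^{-1/3}\le\epsilon\le1$ and at least $n$ SNPs, the factor $\log\log n$ is necessary, and mechanisms that see only single-SNP tables need $\log n$ (Theorems 3 and 7).

## 2. PRIVACY BUDGETS IN GWAS

**Counts and p-values.** The association between a SNP and the disease is computed from a $2\times2$ table of counts. So is the correlation between two SNPs. The SNPpval and SNPcorr queries of [12] perturb the four counts and then apply the analyst's chosen statistic. We therefore measure accuracy on the counts.

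**Why costs add up.** Suppose count $j$ receives noise $\sigma_j\xi_j$, with $\xi_j$ standard Gaussian. To first order, the privacy loss of a record $x\in\{0,1\}^k$ is $\sum_j\xi_jx_j/\sigma_j$. This is a correlation of the kind used in tracing attacks [7, 10]. Pure privacy must protect the record that is best aligned with the noise, and its loss is of order $\sum_j1/\sigma_j$.

**What the records reveal.** There are $2^k$ possible records, but only $n$ are in the database. When $n\ll2^k$, it is unlikely that any of them is well aligned with the noise. A mechanism that sees the records can check this and discard the rare bad noise vectors. A neighboring database containing an aligned record then has no claim on the corresponding output. We use a distance score to turn the screened distributions into a private mechanism. The main task is to show that this step adds almost no probability mass.

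## 3. TECHNICAL PRELIMINARIES

A record $x\in\mathcal I=\{0,1\}^{m+1}$ consists of $m$ SNP bits and a disease bit. A database is $D\in\mathcal I^n$, and $d(D,D')$ is the number of rows in which $D$ and $D'$ differ. Norms are Euclidean. All implied constants are absolute.

**Differential privacy.** A mechanism $\mathcal M$ is *$\epsilon$-private* if $\Pr[\mathcal M(D)\in E]\le e^{\epsilon d(D,D')}\Pr[\mathcal M(D')\in E]$ for all $D,D'$ and events $E$ [6]. For an interactive mechanism, this must hold for the transcript with every analyst.

A mechanism is *table-based* if its output distribution depends only on the $m$ SNP-versus-disease tables. NumSig, LocSig and SNPpval in [12] are table-based.

**Gaussian facts.** Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^k$, and also its density. Expectations over $\xi$ are with respect to $\gamma$. We use three standard facts [14].

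- (G1) If $F$ is $r$-Lipschitz, then $\mathbb Ee^{F(\xi)}\le\exp(\mathbb EF+r^2/2)$.
- (G2) The maximum of $K$ functions, each $r$-Lipschitz with mean at most $a$, has mean at most $a+r\sqrt{2\ln K}$.
- (G3) The mean of $\max_i|\langle\xi,v_i\rangle|$ is at most a constant times its median.

**Linear statistics.** Given $u:\mathcal I\to\mathbb R^k$ and $S\subseteq[n]$, write $u_D(S)=\sum_{i\in S}u(D_i)$ and $\mu(D)=u_D([n])$. For real $t\ge0$, let $U_t$ be the set of sums of at most $\min(t,n)$ vectors $u(x)$, allowing repetitions and the empty sum. Define

$$w_N=\max_{x_1,\dots,x_N}\mathbb E\max_{i\le N}|\langle\xi,u(x_i)\rangle|,\qquad s(t)=\max_D\mathbb E\max_{|S|\le t}|\langle\xi,u_D(S)\rangle|.$$

We have $\|u(x)\|\le\sqrt{\pi/2}\,w_1\le2w_1$ for all $x$. Hence (G2) gives

$$w_{KN}\le w_N\bigl(1+2\sqrt{2\ln K}\bigr).\tag{1}$$

DEFINITION 1. *The statistic $u$ is* $\epsilon$-tame *if (i) $w_{\lceil\epsilon n\rceil}\le\epsilon$, and (ii) for every integer $1\le t\le n$, the set $U_t$ can be covered by at most $e^{\epsilon t}$ balls of radius $\sqrt{\epsilon t}$.*

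## 4. GWAS QUERIES

We consider three kinds of query.

**LinStat$(u)$** asks for $\mu(D)$ with standard Gaussian noise. A mechanism *emulates* $u$ if, on every $D$, its output is within total variation distance $1/100$ of $N(\mu(D),I)$. Any other nonsingular noise covariance can be absorbed into $u$.

**SNPcounts$(\alpha)$** asks for $c_1(D),\dots,c_k(D)$, where $k\le m$ and $c_j$ is the number of cases carrying the minor allele of SNP $j$. A mechanism with output $y$ *meets* $\alpha$ if $\Pr[|y_j-c_j(D)|\le\alpha_j]\ge0.9$ for every $D$ and each $j$. We always assume $1\le\alpha_1\le\dots\le\alpha_k\le n/10$, and we set

$$W=\max_j\frac j{\alpha_j},\qquad L=\lceil\log_2(nW)\rceil,\qquad A=W+\sum_{j\le\min(k,L)}\frac1{\alpha_j}.$$

**Explore$(V)$**, for $1/n\le V\le1$ and $n\ge16$, is a session of at most $n$ counting queries. Query $j$ is a function $\varphi_j:\mathcal I\to[0,1]$. It asks for $\sum_i\varphi_j(D_i)$ with noise of scale $j/V$. (Beyond $n$ queries, this scale would exceed the range of a count.) The first $K_0=\lceil\ln^3n\rceil$ queries may be asked one at a time, and the rest come in batches of at least $K_0$. The analyst chooses the queries, the batch sizes and the stopping time adaptively.

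## 5. A GAUSSIAN DISTANCE-SCORE MECHANISM

The mechanism has positive parameters $R,\lambda,\tau,\beta$ and a nonnegative, nondecreasing function $H$. Put

$$G(D,\xi)=\max_{|S|\le\tau}\bigl(|\langle\xi,u_D(S)\rangle|-\lambda|S|\bigr)\ge0.$$

The parameters are *valid* for $u$ if the following hold.

- (V1) $\|u(x)\|\le R$ for all $x$, $\ \tau R^2\le2\lambda$, and $e^{-\lambda\tau}\le\beta\le1/10$.
- (V2) $\mathbb Ee^{G(D,\xi)}\le1+\beta$ for every $D$.
- (V3) For every $t\ge\tau$, we have $s(t)\le\lambda t$, and $U_t$ can be covered by at most $e^{H(t)}$ balls of radius $\sqrt{H(t)}$.

**Screening the noise.** The *scales* are the numbers $T\in\{2\tau,4\tau,8\tau,\dots\}$ below $2n$. By (V1), $\sum_Te^{-\lambda T}\le\beta$. For each scale, fix a cover as in (V3), and let $\pi_T$ send each point of $U_T$ to a nearest center. Define

$$\Gamma_T(D,\xi)=\max_{|S|\le T}\bigl|\langle\xi,\ u_D(S)-\pi_T(u_D(S))\rangle\bigr|.$$

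For an output $z$, let $\xi=z-\mu(D)$ and

$$q_D(z)=\begin{cases}\gamma(\xi)e^{-G(D,\xi)}&\text{if }\Gamma_T(D,\xi)\le4\lambda T+2H(T)\text{ at every scale }T,\\0&\text{otherwise.}\end{cases}$$

**Scoring by distance.** Given a penalty $P(D,D')$, the mechanism samples from the density $F_D/Z(D)$, where

$$F_D(z)=\max_{D'}e^{-P(D,D')}q_{D'}(z),\qquad Z(D)=\int F_D(z)\,dz.\tag{2}$$

When $P$ is proportional to $d$, this is an exponential mechanism [16]. As in [12], an output scores well if a nearby database would produce it.

LEMMA 1. *Let the parameters be valid. Suppose that $P(D,D)=0$, and that $P(D,D')\ge16\lambda d+7H(2d)$ whenever $d=d(D,D')\ge1$. Then $|Z(D)-1|\le2\beta$, and the output is within total variation distance $4\beta$ of $N(\mu(D),I)$.*

PROOF. *Screening removes little mass.* Fix a scale $T$ and write $H=H(T)$. For each center $p$ to which some sum $u_D(S)$ with $|S|\le T$ is mapped, choose one such sum $v_p$. Any sum $v$ mapped to $p$ satisfies $v-p=(v-v_p)+(v_p-p)$. There are at most $e^H$ vectors $v_p-p$, each of norm at most $\sqrt H$. By (V3) and (G2),

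$$\mathbb E\Gamma_T\le2\lambda T+\sqrt{2H(H+\ln2)}\le3\lambda T+\tfrac32H.$$

The last step uses the AM–GM inequality and $\lambda T\ge1$. Since $\Gamma_T$ is $\sqrt H$-Lipschitz in $\xi$, (G1) gives

$$\mathbb Ee^{\Gamma_T(D,\xi)}\le e^{3\lambda T+2H}.\tag{3}$$

The test at scale $T$ therefore fails with probability at most $e^{-\lambda T}$. Also, $\mathbb EG\le\beta$ by (V2). Thus $Z(D)\ge\int q_D\ge1-2\beta$.

*Comparing two databases.* Let $D'$ differ from $D$ on a set $S$ of size $d$, and let $\xi=z-\mu(D')$. Take any decompositions $u_{D'}(S)=a_0+a$ and $u_D(S)=b_0+b$, and put $\zeta=z-\mu(D)-a_0+b_0$. Then $\zeta+b=\xi+a$. Squaring this identity gives

$$\gamma(\xi)\le\gamma(\zeta)\exp\bigl(\langle\xi,a\rangle-\langle\zeta,b\rangle+\tfrac12\|a\|^2\bigr).\tag{4}$$

The term $\langle\xi,a\rangle$ involves arbitrary new records, but the screening of $D'$ controls it. The term $\langle\zeta,b\rangle$ involves only records of $D$.

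*Nearby databases.* If $d\le\tau$, take $a_0=b_0=0$. Then

$$\langle\xi,a\rangle\le G(D',\xi)+\lambda d,\qquad-\langle\zeta,b\rangle\le G(D,\zeta)+\lambda d,\qquad\tfrac12\|a\|^2\le\tfrac12d^2R^2\le\lambda d.$$

Hence $e^{-P(D,D')}q_{D'}(z)\le\gamma(\zeta)e^{G(D,\zeta)}$, where $\zeta=z-\mu(D)$. This bound does not depend on $D'$, and its integral is at most $1+\beta$.

*Distant databases.* If $d>\tau$, then $T/2<d\le T$ for some scale $T$. Let $a_0$ and $b_0$ be the centers assigned by $\pi_T$. By (4) and the screening of $D'$,

$$q_{D'}(z)\le\gamma(\zeta)\exp\bigl(4\lambda T+\tfrac52H+\Gamma_T(D,\zeta)\bigr).$$

The right side depends on $D'$ only through $(a_0,b_0)$, which takes at most $e^{2H}$ values. We sum over these values and integrate using (3). The maximum of $q_{D'}$ over all $D'$ at this scale has integral at most $e^{7\lambda T+6.5H}$. The penalty is at least $8\lambda T+7H$, so the scale contributes at most $e^{-\lambda T}$ to $Z(D)$. Altogether, $Z(D)\le1+2\beta$.

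Finally, both $F_D/Z(D)$ and the density of $N(\mu(D),I)$ are at least $q_D/(1+2\beta)$. Their overlap is therefore at least $(1-2\beta)/(1+2\beta)\ge1-4\beta$. ∎

## 6. QUERY MECHANISMS

### 6.1 Linear statistics

Let $u$ be $\epsilon$-tame, and let $\theta>0$ be a small absolute constant. Set

$$R=2\epsilon,\qquad\tau=\theta/\epsilon,\qquad\lambda=8\epsilon/\theta,\qquad\beta=1/400,\qquad H(t)=\epsilon t.$$

LinStat runs mechanism (2) with $P=\kappa d$, where $\kappa=16\lambda+14\epsilon$.

LEMMA 2. *These parameters are valid.*

PROOF. (V1) follows from $\|u(x)\|\le2w_1\le2\epsilon$ and $\lambda\tau=8$. The covers in (V3) come from tameness.

To bound $s(t)$, let $1\le t\le n$ be an integer and fix $D$ and $\xi$. Mark the $t$ rows with the largest values of $|\langle\xi,u(D_i)\rangle|$. Sample $\lceil n/t\rceil$ rows independently and uniformly. With probability at least $1/2$ we sample a marked row, and the first such row is uniform among the marked ones. Averaging over $\xi$ gives $s(t)\le2t\,w_{\lceil n/t\rceil}$.

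Put $x=\epsilon t$. Since $\lceil n/t\rceil\le\lceil1/x\rceil\lceil\epsilon n\rceil$, inequality (1) yields

$$s(t)\le2x\bigl(1+2\sqrt{2\ln\lceil1/x\rceil}\bigr)\le8\max(x,\sqrt x).$$

By monotonicity, $s(t)\le8\max(\epsilon t,\sqrt{\epsilon t})$ for all real $t\ge0$. For $t\ge\tau$ this is at most $\lambda t$, which proves (V3).

The function $G$ is $\tau R$-Lipschitz and has mean at most $s(\tau)$. Thus $\mathbb Ee^G\le\exp(8\sqrt\theta+2\theta^2)\le1+\beta$ when $\theta$ is small enough. ∎

THEOREM 1. *For $\epsilon$-tame $u$, LinStat is $O(\epsilon)$-private.*

PROOF. By the triangle inequality, $F_D\le e^\kappa F_{D'}$ for neighbors $D,D'$. The same inequality holds for $Z$, so the mechanism is $2\kappa$-private. ∎

### 6.2 Counts with individual tolerances

Counting queries $\varphi_j$ with noise scales $\sigma_j$ correspond to the statistic $u_j=\varphi_j/\sigma_j$. After sampling $z$, we report $\sigma_jz_j$. The covers will be described by

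$$J_p(t)=\int_0^p\ln(1+t^2/r^2)\,dr.$$

We have $J_p(0)=0$ and $J_p'(t)=2\arctan(p/t)$. Thus $J_p$ is nondecreasing and concave, and $J_p(t)\le\pi t$ for every $p$. This bound is what replaces the divergent harmonic sum.

LEMMA 3. *Suppose $u$ consists of counting queries indexed by $p<j\le p'$, with $\sigma_j\ge j/V$. Let $H(t)=2\bigl(J_{p'}(Vt)-J_p(Vt)\bigr)$. Then $H$ is nondecreasing, and $U_t$ can be covered by at most $e^{H(t)}$ balls of radius $\sqrt{H(t)}$.*

PROOF. Monotonicity is clear from the integral. Coordinate $j$ of a point of $U_t$ lies in $[0,x_j]$, where $x_j=Vt/j$. Round it down to an integer. There are at most $1+\lfloor x_j\rfloor\le1+x_j^2$ possible results. The squared rounding error is at most $\min(1,x_j^2)\le2\ln(1+x_j^2)$. Finally, $\sum_j\ln(1+x_j^2)\le J_{p'}(Vt)-J_p(Vt)$. ∎

SNPcounts runs LinStat with $\sigma_j=\alpha_j/2$ and tameness parameter $13A$.

THEOREM 2. *This statistic is $13A$-tame. Hence SNPcounts is $O(A)$-private.*

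PROOF. Lemma 3 with $p=0$ and $V=2W$ gives $H(t)\le4\pi Wt\le13At$. This is condition (ii).

For condition (i), bound the first $L$ coordinates one at a time. On the remaining coordinates, $u(x)$ has squared norm at most $4W^2/L$. By (G2),

$$w_N\le2A+2W\sqrt{2\ln(2N)/L}.$$

We have $nA\le(1+L)nW\le4^L$. So $N=\lceil13An\rceil$ satisfies $2N\le104^L$, and $w_N\le2A+2A\sqrt{2\ln104}\le13A$. ∎

The proof applies to arbitrary counting queries, including all entries of the tables used by SNPpval and SNPcorr.

### 6.3 Exploration sessions

Explore answers the first $K_0$ queries with Laplace noise of scale $j/V$. For a later batch $p<j\le p'$, it uses $\sigma_j=j/V$, the function $H$ of Lemma 3, and

$$R^2=\sum_{p<j\le p'}\sigma_j^{-2},\qquad\lambda=2R\sqrt{5\ln n},\qquad\tau=\frac{\sqrt{5\ln n}}R,\qquad\beta=n^{-4}.$$

These parameters are valid. (V1) is immediate, and (V3) follows from Lemma 3 and $s(t)\le tR\sqrt{2\ln(2n)}$. For (V2), convexity of the exponential gives

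$$e^{G(D,\xi)}\le1+\frac1\tau\sum_{i=1}^n\exp\bigl(\tau(|\langle\xi,u(D_i)\rangle|-\lambda)\bigr).$$

The expectation is at most $1+(2n/\tau)e^{\tau^2R^2/2-\lambda\tau}=1+2n^{-6.5}/\tau$. This is at most $1+\beta$, because $R\le1$ and hence $\tau\ge1$.

The penalty takes into account what has already been released. For every database $E$, let $f(E)$ be the logarithm of the product of the conditional densities of the previous batch answers on input $E$. The function $f$ is determined by the transcript. The mechanism also keeps a number $\Lambda$. Initially $f=0$ and $\Lambda=0$. For the current batch, define

$$\rho(t)=\Lambda t+14J_p(2Vt),\qquad\tilde\rho(t)=(\Lambda+16\lambda)t+14J_{p'}(2Vt).$$

Explore runs mechanism (2) with

$$P(D,D')=\tilde\rho(d(D,D'))+f(D)-f(D').$$

It then updates $f$ and increases $\Lambda$ by $16\lambda+5\beta$.

THEOREM 3. *Lemma 1 applies to every batch, and Explore$(V)$ is $O(V\log\log n)$-private. The batches together contribute only $O(V)$.*

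PROOF. We show by induction that $|f(D)-f(D')|\le\rho(d(D,D'))$ before each batch. If this holds, then

$$P(D,D')\ge\tilde\rho(d)-\rho(d)=16\lambda d+7H(2d),$$

so Lemma 1 applies. After output $z$, the new value of $e^{f(D)}$ is

$$\frac1{Z(D)}\max_Ee^{-\tilde\rho(d(D,E))}e^{f(E)}q_E(z).$$

The function $\tilde\rho$ is nondecreasing and concave, and it vanishes at $0$, so it is subadditive. The maximum therefore changes by a factor of at most $e^{\tilde\rho(d(D,D'))}$ between $D$ and $D'$. In particular, it vanishes for all databases or for none. The normalizer changes by a factor of at most $(1+2\beta)/(1-2\beta)\le e^{5\beta}$. This completes the induction.

At $d=1$, the batches have total privacy loss at most $\Lambda+28\pi V$. A batch of size $b=p'-p$ has $b,p\ge K_0$, so

$$R^2\le V^2\Bigl(\frac1p-\frac1{p'}\Bigr)=V^2\Bigl(\frac b{p'}\Bigr)^2\Bigl(\frac1b+\frac1p\Bigr)\le\frac{2V^2}{K_0}\ln^2\frac{p'}p.$$

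The values of $R$ thus sum to at most $V\sqrt{2/\ln n}$. There are at most $n$ batches, so $\Lambda\le O(V)+5n^{-3}=O(V)$. The Laplace answers add $\sum_{j\le K_0}V/j=O(V\log\log n)$. ∎

## 7. UTILITY

We now establish accuracy and the matching lower bounds. The lower bounds use two lemmas. The first extracts data-independent noise from an arbitrary mechanism, as long as there are fewer record types than a constant times $\epsilon n$. It is a finite version of an averaging argument of Bhaskara et al. [2].

LEMMA 4. *Let $\mathcal M$ be $\epsilon$-private with outputs in $\mathbb R^k$, where $0<\epsilon\le1$, and let $T=\lfloor1/\epsilon\rfloor$. Let $x_0,\dots,x_N$ be records with $u(x_0)=0$ and $N\le n/(100T)$. There is a distribution $\nu$, within total variation distance $1/100$ of a mixture of the laws of $\mathcal M(D)-\mu(D)$, such that*

$$\nu(E-Tu(x_i))\ge\nu(E)/(2e)\quad\text{for all events }E\text{ and all }1\le i\le N.$$

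PROOF. Draw independent $h_1,\dots,h_N$ with $\Pr[h_i=r]=2^{-r-1}$ for $r\ge0$. List $Th_i$ copies of each $x_i$ in order, followed by copies of $x_0$. Keep the first $n$ records and shuffle them to form $D(h)$. Let $\nu$ be the law of $\mathcal M(D(h))-T\sum_ih_iu(x_i)$.

The subtracted vector is $\mu(D(h))$ unless $T\sum_ih_i>n$. Since $\mathbb Eh_i=1$, this exception has probability at most $1/100$.

Increasing $h_i$ by one halves the probability of $h$ and adds $Tu(x_i)$ to the subtracted vector. It replaces at most $T$ records of the multiset, so the two shuffled databases can be coupled to differ in at most $T$ rows. Output probabilities then change by a factor of at most $e^{\epsilon T}\le e$. Summing over $h$ gives the inequality. ∎

The second lemma shows when costs must add up.

LEMMA 5. *Let $\mathcal S$ be a randomized map from $\mathbb R^k$ to $\{+,-\}^k$, and let $b_j\ge T>0$ for all $j$. Suppose that*

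- *$\Pr[\mathcal S(c+Tv)=y]\ge e^{-\kappa}\Pr[\mathcal S(c)=y]$ for all $c$, $y$ and $v\in\{0,1\}^k$;*
- *$\Pr[\mathcal S(c)_j=\operatorname{sign}c_j]\ge0.8$ whenever $|c_j|>b_j$.*

*Then $\kappa\ge(T/100)\sum_j1/b_j$.*

PROOF. Draw $c$ with density $g(c)\propto\exp(-\sum_j|c_j|/(20b_j))$, and draw $y$ from $\mathcal S(c)$. Let $v(y)$ be the indicator vector of the negative coordinates of $y$. Translating each integral separately,

$$1=\sum_y\int g(c+Tv(y))\Pr[\mathcal S(c+Tv(y))=y]\,dc\ge e^{-\kappa}\,\mathbb E\frac{g(c+Tv(y))}{g(c)}.$$

By Jensen's inequality,

$$\kappa\ge\sum_j\frac{\mathbb E\bigl[v(y)_j(|c_j|-|c_j+T|)\bigr]}{20b_j}.$$

The event $c_j<-b_j$ has probability at least $0.475$ and contributes at least $0.38T$ to the numerator. The event $c_j>b_j$ contributes at least $-0.1T$. The event $|c_j|\le b_j$ contributes at least $-0.05T$. Each numerator is therefore at least $0.23T$. ∎

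### 7.1 Linear statistics

THEOREM 4. *If $u$ is $\epsilon$-tame, then LinStat emulates $u$.*

PROOF. Apply Lemmas 1 and 2, with $4\beta=1/100$. ∎

### 7.2 Counts with individual tolerances

THEOREM 5. *SNPcounts meets $\alpha$. Conversely, if an $\epsilon$-private mechanism with $\epsilon\le1$ meets $\alpha$, then $\epsilon=\Omega(A)$. Hence the optimal privacy parameter is $\Theta(A)$ whenever $A\le1$.*

PROOF. A Gaussian is within two standard deviations of its mean with probability above $0.95$. Theorem 4 then gives the first claim.

For the converse, we use databases in which every patient is a case. We begin with the usual packing bound. Fix $j$ and let $t=\lfloor2\alpha_j\rfloor+1\le3\alpha_j$. Give the first $t$ patients a common, uniformly random pattern $v$ on the first $j$ SNPs, and set all other SNP bits to zero. Rounding the output recovers each bit of $v$ with probability at least $0.9$. By Fano's inequality, the mutual information between $v$ and the output is at least $0.36j$ nats. Privacy bounds it by $\epsilon t$. Therefore

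$$\epsilon\ge W/9.\tag{5}$$

Now let $T=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le T\le9/W\le9\alpha_1$. Let $L'=\min(k,L-11)$. If $L'\le0$, then $A\le12W$ and (5) suffices. Otherwise,

$$2^{L'}\le nW/1024\le n/(100T).$$

Apply Lemma 4 to the first $L'$ counts, using all $2^{L'}$ patterns as records. For $X\sim\nu$, each event $|X_j|\le\alpha_j$ has probability at least $0.89$. Thus $\mathcal S(c)=\operatorname{sign}(c+X)$ satisfies Lemma 5 with $b_j=9\alpha_j$ and $\kappa=\ln(2e)$. It follows that

$$\sum_{j\le L'}1/\alpha_j=O(1/T)=O(\epsilon).$$

The rest of $A$ is at most $12W$, which is $O(\epsilon)$ by (5). ∎

THEOREM 6. *Among table-based mechanisms that meet $\alpha$, the optimal privacy parameter is $\Theta(\sum_{j\le k}1/\alpha_j)$.*

PROOF. Laplace noise of scale $\alpha_j/3$ gives the upper bound.

For the lower bound, let every patient be a case, and set the SNPs after the $k$th to zero. The mechanism is then a function of a count vector in $\{0,\dots,n\}^k$. Any two such vectors whose difference lies in $\{0,1\}^k$ are realized by databases that differ in at most one row.

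Define $\mathcal S(c)$ as follows. Run the mechanism on the counts $\lfloor n/2+c_j\rfloor$, clipped to $[0,n]$, and compare each answer with $n/2$. Lemma 5 applies with $T=1$, $\kappa=\epsilon$ and $b_j=2\alpha_j$. ∎

**The size of the improvement.** If $A\le1$, then $k\le W\alpha_k\le n$, and so $\sum_j1/\alpha_j\le A(1+\ln n)$. No mechanism therefore improves on budget splitting by more than a factor of $O(\log n)$.

This factor is attained. For large $n$, take $k=\lfloor n/20\rfloor$ SNPs and $\alpha_j=2\max(j,\lceil\log_2n\rceil)$. Then $A\le1$, while $\sum_j1/\alpha_j=\Theta(\log n)$. **These tolerances cost $O(1)$ with access to the records and $\Omega(\log n)$ with access only to the tables.**

### 7.3 Exploration sessions

THEOREM 7. *Let $n$ be sufficiently large, $m\ge n$, and $n^{-1/3}\le\epsilon\le1$. Consider $\epsilon$-private mechanisms for the sessions of Section 4 whose $j$th answer, for each $j$, has error at most $Bj/\epsilon$ with probability at least $0.9$. The best possible $B$ is $\Theta(\log\log n)$. Table-based mechanisms need $B=\Omega(\log n)$, even when every query is one of the counts $c_j$.*

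PROOF. Run Explore with $V=\epsilon/(C\ln\ln n)$ for a large constant $C$. Theorem 3 gives privacy. Given the past, each batch is within total variation distance $4n^{-4}$ of its Gaussian target. Every answer, including the Laplace answers, is thus within $3j/V$ with probability at least $0.9$.

For the lower bounds, we may assume $1\le B\le\ln n$. Ask for $c_1,\dots,c_k$ with $k=\lfloor\sqrt n\rfloor$. The tolerances $\alpha_j=Bj/\epsilon$ are in the permitted range, with $W=\epsilon/B$ and $L=\Theta(\log n)$. Hence $A=\Theta((\epsilon/B)\log\log n)$ and $\sum_j1/\alpha_j=\Theta((\epsilon/B)\log n)$. Apply Theorems 5 and 6. ∎

### 7.4 Optimality of the distance-score mechanism

We finish by showing that tameness is necessary. We normalize $u$ so that $u(x_0)=0$ for some record $x_0$. This changes $\mu$ only by a public constant.

THEOREM 8. *There is an absolute constant $C$ such that the following holds for $100/n\le\epsilon\le1$. If some $\epsilon$-private mechanism emulates a normalized $u$, then $u$ is $C\epsilon$-tame. Consequently, LinStat emulates $u$ with privacy parameter $O(\epsilon)$.*

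PROOF. *Width.* Let $T=\lfloor1/\epsilon\rfloor$ and $N=\lfloor\epsilon n/100\rfloor\ge\epsilon n/200$. Apply Lemma 4 to any records $x_1,\dots,x_N$. The resulting $\nu$ is within total variation distance $0.02$ of $\gamma$.

Let $v(\xi)$ maximize $\langle\xi,v\rangle$ over $v\in\{-u(x_1),\dots,-u(x_N)\}$, breaking ties by index. Put $\Phi(\xi)=\xi+Tv(\xi)$. Since $\langle v(\xi)-v(\xi'),\xi-\xi'\rangle\ge0$, the map $\Phi$ is injective. It is also a piecewise translation.

Let $E=\{\xi:\langle\xi,v(\xi)\rangle\ge4/T\}$. Applying Lemma 4 on each piece gives $\nu(\Phi(E))\ge\nu(E)/(2e)$. On $E$ we have $\|\Phi(\xi)\|^2\ge\|\xi\|^2+8$, so $\gamma(\Phi(E))\le e^{-4}$. Therefore

$$\gamma(E)\le0.02+2e(e^{-4}+0.02)<1/4.$$

By symmetry, the median of $\max_i|\langle\xi,u(x_i)\rangle|$ is at most $4/T\le8\epsilon$. By (G3), $w_N\le C_1\epsilon$ for a constant $C_1$. For a large enough integer $C$, inequality (1) gives

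$$w_{\lceil C\epsilon n\rceil}\le C_1\epsilon\bigl(1+2\sqrt{2\ln(200C)}\bigr)\le C\epsilon.$$

*Covering.* If $\epsilon t<1$, then $U_t$ lies in one ball of radius $2C_1\epsilon t\le\sqrt{C\epsilon t}$, for $C$ large enough.

Suppose $\epsilon t\ge1$ and the required cover does not exist. Then $U_t$ contains more than $e^{C\epsilon t}$ points at pairwise distance at least $\sqrt{C\epsilon t}$. Keep $K=\lceil e^{C\epsilon t/16}\rceil$ of them. Each is $\mu(D)$ for a database whose rows after the $t$th all equal $x_0$.

Under Gaussian noise, nearest-point decoding fails with probability at most $(K-1)e^{-C\epsilon t/8}\le e^{-C/16}$. For $C\ge32$, decoding the mechanism's output therefore succeeds with probability at least $1/2$. The decoding regions are disjoint, so privacy implies $K\le2e^{\epsilon t}$. This is false for $C\ge32$ and $\epsilon t\ge1$. ∎

## 8. RELATED WORK

Hardt and Talwar [9] related the error of pure-private linear queries to convex geometry. Bhaskara et al. [2] made their polylogarithmic approximation unconditional, and Nikolov, Talwar and Zhang [17] treated small databases, again up to polylogarithmic factors. Those works minimize an aggregate error. Our general theorem concerns a prescribed noise distribution and is tight up to constants. The bound (5) is the packing argument of [5, 9]. For equal tolerances it is already tight, even for the maximum error [18]. Błasiok et al. [3] use packing numbers to bound the error of query release under concentrated privacy.

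Reductions to data-independent noise are known for unbounded or very large databases [2, 8], and Lemma 4 follows their idea. Theorems 5 and 6 show that, under pure privacy, a reduction that loses only a constant factor is impossible in general when $n$ is comparable to the number of queries.

The sum of the privacy parameters is the exact worst-case cost of composing given pure-private mechanisms [13]. Our results are consistent with this because we change the joint distribution of the answers. Lin et al. [15] obtain pure privacy by post-processing an approximately private output. Applied to noisy counts, such a method is table-based and is subject to Theorem 6. Hopkins, Kamath and Majid [11] exploit individual records for pure-private mean estimation under a covariance assumption. Our accuracy guarantees hold on every database.

Distance scores [12] were studied further by Asi and Duchi [1]. Extending a family of densities by a distance penalty, as in (2), is also not new; see Borgs et al. [4]. To our knowledge, the new ingredients here are the screening at all scales, the mass bound of Lemma 1, and the concave invariant of Theorem 3.

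## 9. CONCLUSION

Splitting a pure-privacy budget among counts is optimal, up to constants, for mechanisms that see only single-SNP tables. With access to the records, only about $\log(\epsilon n)$ of the most accurate counts need to be charged additively. All the others share a single packing charge. In the parameter range we study, this saves up to a factor of $\Theta(\log n)$, and no larger saving is possible.

Our mechanisms maximize over all databases and have large constants, so they are not practical replacements for those of [12]. Whether the same saving is possible in polynomial time remains open. We also do not know whether Theorem 7 holds when every query may depend on the immediately preceding answer.
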